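# The Spread of Equilibrium Costs in Public Goods Games over Networks: Clique Partitions and Cohen–Macaulay Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandit and Kulkarni showed that all equilibria of the Bramoullé–Kranton public goods game over a well-covered forest incur the same cost. We ask what equal, or nearly equal, equilibrium costs force on an arbitrary network. Let the *spread* be the difference between the largest and smallest equilibrium costs, in units of the cost of one specialist. If the spread is below 1/3, the agents split into as many cliques as the independence number. If it is below 2/3, the network is a Cohen–Macaulay graph over every field. Both constants are sharp, and the first result extends the Andrásfai–Erdős–Sós theorem. The spread is zero exactly when the set of equilibria is contractible, and exactly when the agents split into cliques that each supply one specialist's effort in every equilibrium. We describe the networks of spread zero explicitly among triangle-free networks and among networks without induced 4-cycles. Recognizing them in general is coNP-complete.

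## 1 Introduction

In the model of Bramoullé and Kranton [6], agents on a network exert costly effort and benefit from the effort of their neighbours. The game usually has many equilibria. The *specialized* ones, in which each agent either exerts full effort or free rides, correspond to the maximal independent sets. They all have the same cost exactly when the network is *well-covered*, that is, when its maximal independent sets have equal size.

Pandit and Kulkarni [20, 21] proved that on a well-covered forest every equilibrium, specialized or not, has this cost. Beyond forests this can fail. On the 5-cycle each specialized equilibrium uses two units of effort, while equal sharing uses 5/3. Later work has examined the extremes of aggregate effort [9] and the stability of components of equilibria [2]. To our knowledge, the consequences of equal costs for a general network, beyond its being well-covered, have not been studied.

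We show that equal costs always have a local explanation. The agents divide into cliques, each clique supplies exactly one unit of effort, and equilibria differ only in how each clique shares its unit. A partition into the same number of cliques persists while all costs differ by less than 1/3. While they differ by less than 2/3, the network has the Cohen–Macaulay property, a much studied strengthening of being well-covered. The 5-cycle and the 4-cycle show that these constants cannot be improved.

The proofs are topological. When the conclusions fail, they establish the existence of a cheap equilibrium without constructing it.

### 1.1 Model, terminology and main results

Let $G=(V,E)$ be a finite simple graph on $n$ agents. Write $N(i)$ and $N[i]$ for the open and closed neighbourhoods of $i$. For a set $S$, write $N(S)$ and $N[S]$ for their unions over $S$, $G_S$ for the induced subgraph, $\mathbf 1_S$ for the characteristic vector, and $x(S)=\sum_{i\in S}x_i$.

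Agent $i$ chooses $x_i\ge0$ and receives $b(x(N[i]))-cx_i$, where $b$ is increasing and strictly concave with $b'(e^*)=c$. We choose units so that $e^*=c=1$. The set $\mathrm{NE}(G)$ of Nash equilibria is then given by [6, 21]

$$x_i\ge0,\qquad x(N[i])\ge1,\qquad x_i\,\big(x(N[i])-1\big)=0\qquad(i\in V).\tag{1}$$

The *cost* of $x$ is $x(V)$. The largest equilibrium cost is the independence number $\alpha(G)$ [20, Theorem 1]. Let $m(G)$ be the smallest, and define the **spread**

$$\delta(G):=\alpha(G)-m(G).$$

We call $G$ an **equal-cost network** if $\delta(G)=0$.

For a field $\mathbb F$, the ring $\mathbb F[z_i:i\in V]/(z_iz_j:ij\in E)$ has dimension $\alpha(G)$. We denote its depth by $\operatorname{depth}G$, and $G$ is *Cohen–Macaulay* over $\mathbb F$ if $\operatorname{depth}G=\alpha(G)$. Only the topological description of depth in Section 2.1 will be used.

**Theorem 1 (Networks with small spread).** *Let $G$ be any network.*

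*(a) If $\delta(G)<2/3$, then $G$ is Cohen–Macaulay over every field.*

*(b) If $\delta(G)<1/3$, then $V$ has a unique partition into $\alpha(G)$ cliques. In every equilibrium, each of these cliques exerts a total effort between $1-\delta(G)$ and $1$.*

*(c) Over every field, $\operatorname{depth}G\ge\alpha(G)-2\delta(G)$.*

*For every independence number at least 2, the conclusion of (a) fails for some network of spread $2/3$, and that of (b) fails for some network of spread $1/3$.*

Parts (a) and (b) extend two classical results. Let $H$ be a $K_{r+1}$-free graph with $n$ vertices and minimum degree $D$, where $r\ge2$, and let $G$ be its complement. Lemma 6(b) gives $\delta(G)\le r-n/(n-D)$.

- If $D>\frac{3r-4}{3r-1}n$, part (b) says that $H$ is $r$-colourable. This is the theorem of Andrásfai, Erdős and Sós [1], which our proof uses.
- If $D>\frac{3r-5}{3r-2}n$, part (a) says that the clique complex of $H$ is Cohen–Macaulay. This strengthens the theorem of Bollobás [5] that such a graph has at most one partition into $r$ colour classes.

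Small spread is a much weaker hypothesis than these degree conditions, as Example 1 shows.

Part (b) also applies to the Motzkin–Straus program [18], which maximizes $z^\top A_Hz$ over the simplex, $A_H$ being the adjacency matrix of $H$. An equilibrium $x$ of $G$ gives the Karush–Kuhn–Tucker point $x/x(V)$, of value $1-1/x(V)$. So whenever the chromatic number of $H$ exceeds its clique number $r$, there is such a point of value at most $\frac{3r-4}{3r-1}$.

**Theorem 2 (Equal-cost networks).** *For any network $G$, the following are equivalent.*

*(a) All equilibria have the same cost.*

*(b) $\mathrm{NE}(G)$ is connected.*

*(c) $\mathrm{NE}(G)$ is contractible.*

*(d) $V$ has a partition into cliques, each of which exerts total effort exactly 1 in every equilibrium.*

Parts (a) and (b) of our last result each extend the theorem of Pandit and Kulkarni on forests.

**Theorem 3 (Recognizing equal-cost networks).**

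*(a) A triangle-free network without isolated agents is equal-cost if and only if no two agents have the same neighbours and there is a perfect matching such that, for each matched pair $u,u'$, every neighbour of $u$ is adjacent to every neighbour of $u'$.*

*(b) A network without induced 4-cycles is equal-cost if and only if $V$ has a partition into cliques of the form $N[v]$.*

*(c) In both of these classes, equal cost can be tested in polynomial time, and the spread is either 0 or at least $1/3$.*

*(d) Deciding whether a network is equal-cost is coNP-complete, even for well-covered networks.*

Table 1 summarizes the thresholds. Its first row is elementary.

| If the spread is … | then the network … | Sharp for |
|---|---|---|
| below 1 | is well-covered | the 3-vertex path |
| below 2/3 | is Cohen–Macaulay | the 4-cycle |
| below 1/3 | splits into $\alpha(G)$ cliques | the 5-cycle |
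| zero | has a contractible equilibrium set | Example 2 |

*Table 1: Consequences of a small spread.*

### 1.2 Organization of the paper

Section 2 collects background. Section 3 relates the potential function of the game to the independent sets of the network. Section 4 proves Theorem 1(a) and (c), Section 5 proves Theorem 1(b) and Theorem 2, and Section 6 proves Theorem 3. Section 7 concludes. Two routine lemmas are proved in the Appendix.

## 2 Background

### 2.1 The independence complex

Fix a field $\mathbb F$, used for all homology. The independent sets of $G$ form a simplicial complex $\Delta(G)$. Put

$$\eta(G):=\sup\{k:\tilde H_j(\Delta(G))=0\text{ for all }j\le k-2\}.$$

The graph with no vertices has $\eta=\alpha=m=0$, and every other graph has $\eta\ge1$. If $G$ has an isolated vertex, then $\Delta(G)$ is a cone and $\eta(G)=\infty$. The Mayer–Vietoris sequence gives

$$\eta(G)\ge\min\{\eta(G-v),\ \eta(G-N[v])+1\}\qquad(v\in V).\tag{2}$$

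Hochster's formula for local cohomology [8, §5.3] gives

$$\operatorname{depth}G=\min\{|\sigma|+\eta(G-N[\sigma]):\sigma\text{ independent}\}.\tag{3}$$

The *exchange graph* of $G$ has the maximum independent sets as vertices, two being adjacent when they differ by replacing one element. A Cohen–Macaulay graph is well-covered and has a connected exchange graph [3, §11].

### 2.2 Packings and the Andrásfai–Erdős–Sós theorem

A *packing* of $G$ is a vector $y\ge0$ with $y(N[i])\le1$ for all $i$. Its *weight* is $y(V)$. A packing restricts to a packing of every induced subgraph.

**Theorem 4 (Andrásfai, Erdős and Sós [1]).** *For $r\ge2$, a $K_{r+1}$-free graph on $n$ vertices with minimum degree greater than $\frac{3r-4}{3r-1}n$ is $r$-colourable.*

We use its weighted form.

**Lemma 5.** *Let $r\ge0$ be an integer. If $\alpha(G)\le r$ and $G$ has a packing of weight greater than $r-1/3$, then $V$ has a partition into $r$ cliques.*

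**Proof.** See the Appendix. ∎

## 3 Structure of equilibria

### 3.1 Basic properties

Let $M$ be the adjacency matrix of $G$ plus the identity, so that $(Mx)_i=x(N[i])$. Let $\mathbf e$ be the all-ones vector.

**Lemma 6.** *For any network $G$:*

*(a) $x(Q)\le1$ for every equilibrium $x$ and clique $Q$.*

*(b) Every packing has weight at most $m(G)$.*

*(c) If $\sigma$ is independent, then*
$$m(G-N(\sigma))=|\sigma|+m(G-N[\sigma])\ge m(G),\qquad |\sigma|+\alpha(G-N[\sigma])\le\alpha(G).$$
*In particular, $\delta(G-N[\sigma])\le\delta(G)$.*

*(d) $\mathrm{NE}(G)$ is the union over $S\subseteq V$ of the polytopes*
$$P_S=\{x\ge0: Mx\ge\mathbf e,\ \operatorname{supp}x\subseteq S,\ (Mx)_i=1\text{ for }i\in S\},$$
*and the cost is constant on each $P_S$.*

**Proof.** See the Appendix. ∎

### 3.2 Superlevel sets of the potential

We use the potential of Bramoullé, Kranton and D'Amours [7], in the form

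$$\Phi(x):=2x(V)-x^\top Mx.$$

Its gradient is $2g(x)$, where $g(x):=\mathbf e-Mx$. Since $\Phi(x)=x(V)+x^\top g(x)$, the potential of an equilibrium equals its cost. For $x\ge0$ we have $\Phi(x)\le\sum_i(2x_i-x_i^2)$, so the superlevel sets of $\Phi$ in the orthant are compact.

For the rest of this section, fix $t$ with $0<t<m(G)$. For $S\subseteq V$ define

$$X(S):=\{x\ge0:\operatorname{supp}x\subseteq S,\ \Phi(x)\ge t\},\qquad \partial X(S):=\bigcup_{i\in S}X(S\setminus\{i\}).$$

Write $X=X(V)$ and $\partial X=\partial X(V)$. Note that $X(\emptyset)=\emptyset$ and $X(S)\cap X(S')=X(S\cap S')$. These sets are compact and semialgebraic, so we may triangulate $X$ with every $X(S)$ a subcomplex [4, Theorem 9.2.1].

Call $S$ **rich** if $G_S$ has a packing of weight at least $t$, and **poor** otherwise. The next lemma uses deformation arguments of the kind standard in Morse theory.

**Lemma 7 (Two retractions).**

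*(a) For every independent set $\sigma$, the set $X(V\setminus N(\sigma))$ is contractible. In particular, $X$ is contractible.*

*(b) If $S$ is poor, there is a cellular retraction $\rho_S:X(S)\to\partial X(S)$.*

**Proof.** (a) By Lemma 6(c) we may replace $G$ by $G-N(\sigma)$, so it suffices to treat $X$. Consider the best-response dynamics $\dot x=v(x)$, where $v_i=\max\{-x_i,g_i\}$. This field is globally Lipschitz, preserves the orthant, and vanishes exactly at equilibria. On the orthant $g_iv_i\ge v_i^2$, so $\dot\Phi\ge2\|v\|^2$.

Suppose $x\ge0$ and $\Phi(x)<t$. The compact set $\{z\ge0:\Phi(x)\le\Phi(z)\le t\}$ contains no equilibrium, so the trajectory of $x$ enters $X$ in finite time. The entry time, taken to be zero on $X$, is continuous because $\dot\Phi>0$ at level $t$. Thus $X$ is a retract of the orthant, and is contractible.

(b) Assume $X(S)$ is nonempty and work in $\mathbb R^S$. Put $p_i=\min\{x_i,g_i\}$ for $i\in S$. If $p(x)=0$ at some $x\in X(S)$, then $g_i\ge0$ and $x_ig_i=0$ for all $i\in S$. Then $x$ is a packing of $G_S$ of weight $\Phi(x)\ge t$, which is impossible.

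Hence $\sum_{i\in S} g_ip_i\ge\|p\|^2>0$ on $X(S)$. By compactness there is $\varepsilon>0$ with $\sum_{i\in S} g_i(p_i-\varepsilon)\ge\varepsilon$ on $X(S)$. Follow the flow $\dot x_i=p_i-\varepsilon$ from a point of $X(S)$. While the trajectory is in the orthant, it stays in $X(S)$ and $\dot\Phi\ge2\varepsilon$. Since $\Phi$ is bounded there, some coordinate vanishes in finite time.

A vanishing coordinate has derivative at most $-\varepsilon$, so the first such time depends continuously on the starting point. Stopping at that time retracts $X(S)$ onto $\partial X(S)$. Cellular approximation relative to $\partial X(S)$ makes the retraction cellular. ∎

### 3.3 From equilibria to packings

The next lemma lets us replace a lower bound on equilibrium costs by a packing.

**Lemma 8.** *Let $k\ge1$ be an integer. Suppose that $\eta(G)<k$, while $\eta(G_S)\ge k$ for every rich $S\ne V$. Then $\tilde H_j(\partial X)\ne0$ for some $j\le k-2$, and $V$ is rich.*

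**Proof.** Let $B(S)$ be the barycentric subdivision of $\Delta(G_S)$, and let $B=B(V)$. All chain complexes are augmented, and all chain maps preserve augmentation.

We first construct a chain map $h$ from $\partial X$ to $B$, in degrees at most $k-1$, that sends chains of $X(S)$ to chains of $B(S)$ for every $S\ne V$. Proceed by induction on $|S|$, so that $h$ is already defined on $\partial X(S)$.

- If $S$ is poor, extend $h$ by composing it with the chain map induced by $\rho_S$.
- If $S$ is rich, treat the new simplices $\tau$ in order of dimension. The chain $h(\partial\tau)$ is a cycle of degree at most $k-2$ in $B(S)$, so it bounds a chain there. Take this chain as $h(\tau)$.

Next we construct a chain map $f$ from $B$ to $\partial X$. For a simplex $\tau=(\sigma_0\subset\dots\subset\sigma_j)$ of $B$, put $S_\tau=V\setminus N(\sigma_0)$. Since $\eta(G)$ is finite, $G$ has no isolated vertex, so $S_\tau\ne V$. Passing to a face of $\tau$ can only shrink $S_\tau$, and $X(S_\tau)$ is contractible by Lemma 7(a). The acyclic carrier theorem [19, §13] gives $f$ carried by $\tau\mapsto X(S_\tau)$.

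The complex $B(S_\tau)$ is a subdivided cone containing $\tau$. In degrees at most $k-1$, both $hf$ and the identity are carried by $\tau\mapsto B(S_\tau)$, so they are chain homotopic. Thus $f$ is injective on $\tilde H_j$ for $j\le k-2$. Since $\eta(G)<k$, the first claim follows.

If $V$ were poor, then $\partial X$ would be a retract of the contractible space $X$, contradicting the first claim. ∎

**Lemma 9.** *Suppose $u^\top Mu\le0$ for all $u$ in a subspace $U\subseteq\mathbb R^V$ of dimension $r$. Then $\tilde H_j(\partial X)=0$ for all $j\le r-2$.*

**Proof.** The diagonal of $M$ is positive, so $r<n$. Let $P$ be the open orthant and let $O=\{x\in P:\Phi(x)<t\}$, a nonempty open set.

The function $\Phi$ is convex along $U$, so the projection $\pi:O\to\mathbb R^V/U$ has convex fibres. A partition of unity gives a continuous section over $\pi(O)$, and moving linearly in the fibres deforms $O$ onto this section. Thus $O$ is homotopy equivalent to an open subset of $\mathbb R^{n-r}$, and $\tilde H_i(O)=0$ for $i\ge n-r$.

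The one-point compactification of $P$ is an $n$-sphere, in which the complement of $O$ is $X/\partial X$. Alexander duality [13, §3.3] gives

$$H^j(X,\partial X)\cong\tilde H_{n-j-1}(O)=0\qquad(j\le r-1).$$

Since $X$ is contractible, the exact sequence of the pair finishes the proof. ∎

## 4 Spread and the Cohen–Macaulay property

We begin with a reduction step for a graph with a packing $y$. Bounding $\eta$ by repeated use of inequalities like (2) is a known method; see Meshulam [17] and Dao and Schweig [11]. Here we charge the weight lost in each step to an overlap of neighbourhoods. Define

$$\operatorname{exc}(I):=\sum_{z\in V}y_z\max\{|N[z]\cap I|-1,\,0\},\qquad \Psi(G):=\max_{I\text{ independent}}\operatorname{exc}(I),$$

$$\kappa(G):=\min\{y(N[u]\setminus Q):Q\text{ a clique},\ u\in Q\}.$$

For an induced subgraph $G'$ we use the restriction of $y$, and write $y(G')$ for its weight.

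The quantity $\operatorname{exc}(I)$ is nondecreasing in $I$, and $\Psi$ does not increase on passing to an induced subgraph. For maximal $I$ we have $\operatorname{exc}(I)=\sum_{a\in I}y(N[a])-y(V)$. Hence

$$0\le\Psi(G)\le\alpha(G)-y(V).\tag{4}$$

**Lemma 10 (Reduction step).** *Let $y$ be a packing of $G$. If $0<\eta(G)<\infty$, there is an induced subgraph $G'$ with*

$$\eta(G')\le\eta(G)-1,\qquad y(G')\ge y(G)-1-\kappa(G),\qquad\Psi(G')\le\Psi(G)-\kappa(G).$$

*Consequently, $\eta(G)\ge2y(V)-\alpha(G)$ for every graph and every packing.*

**Proof.** We first show that for every vertex $v$,

$$\Psi(G-N[v])\le\Psi(G)-\kappa(G).\tag{5}$$

Let $I$ attain $\Psi(G-N[v])$. The graph $G-N[I]$ contains $v$. Take a maximum independent set $J$ of it, choose $a\in J$, and put $I'=I\cup(J\setminus\{a\})$. Since $J$ is maximum, $R=V\setminus N[I']$ is a clique, and it contains $a$. Therefore

$$\Psi(G)\ge\operatorname{exc}(I'\cup\{a\})=\operatorname{exc}(I')+y(N[a]\setminus R)\ge\Psi(G-N[v])+\kappa(G).$$

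Now let $u$ and $Q$ attain $\kappa(G)$. List $N(u)$ as $v_1,\dots,v_p$, with the members of $Q\setminus\{u\}$ first. The graph $G-N(u)$ has $\eta=\infty$. Restore $v_1,\dots,v_p$ in order and apply (2) each time. For some $i$, the graph

$$G'=G-\big(N[v_i]\cup\{v_{i+1},\dots,v_p\}\big)$$

must satisfy $\eta(G')\le\eta(G)-1$.

By the ordering, every deleted vertex outside $N[v_i]$ lies in $N[u]\setminus Q$. This gives the bound on $y(G')$, and (5) gives the bound on $\Psi(G')$.

Finally, $y(G')-\Psi(G')\ge y(G)-\Psi(G)-1$. Induction gives $\eta(G)\ge y(V)-\Psi(G)$, and (4) yields the last claim. ∎

### Proof of Theorem 1(c)

We claim that $\eta(G)\ge2m(G)-\alpha(G)$ for every graph. Otherwise choose $t<m(G)$ with $\eta(G)<2t-\alpha(G)$, and put $k=\eta(G)+1$. By Lemma 10, every rich $S$ has $\eta(G_S)\ge k$. Lemma 8 then shows that $V$ is rich, so $\eta(G)\ge k$, a contradiction.

Applying the claim to $G-N[\sigma]$ and using Lemma 6(c), we get

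$$|\sigma|+\eta(G-N[\sigma])\ge2m(G)-\alpha(G)=\alpha(G)-2\delta(G).$$

The result follows from (3). ∎

### Proof of Theorem 1(a)

It suffices to prove that

$$\delta(G)<2/3\quad\Longrightarrow\quad\eta(G)\ge\alpha(G).\tag{6}$$

Indeed, such a graph is well-covered, so $\alpha(G-N[\sigma])=\alpha(G)-|\sigma|$. By Lemma 6(c), (6) applies to each $G-N[\sigma]$, and (3) gives the theorem.

Let $G$ be a counterexample to (6) with the fewest vertices, and put $r=\alpha(G)$. Then $r\ge2$ and $G$ has no isolated vertex. Fix $t$ with $r-2/3<t<m(G)$.

If $S\ne V$ is rich, then $r\ge\alpha(G_S)\ge m(G_S)\ge t$. So $\alpha(G_S)=r$ and $\delta(G_S)<2/3$, and minimality gives $\eta(G_S)\ge r$. By Lemma 8, $V$ is rich and

$$\tilde H_j(\partial X)\ne0\quad\text{for some }j\le r-2.\tag{7}$$

We shall contradict (7) by means of Lemma 9.

**Step 1: $M$ is nonsingular and there is a positive solution of $Mx=\mathbf e$.** Let $x$ be a vertex of the polytope of packings with maximum weight. Put $d=r-x(V)$, so that $0\le d<2/3$.

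If $x_v=0$, then $V\setminus\{v\}$ is rich and $\eta(G-v)\ge r$. Minimality also gives $\eta(G-N[v])\ge r-1$, so (2) gives $\eta(G)\ge r$, a contradiction. Thus $x>0$. Since $x$ is a vertex, the $n$ constraints $Mx\le\mathbf e$ are tight and linearly independent.

From now on, $\Psi$ and $\kappa$ refer to the packing $x$. By (4), $\Psi(G)\le d$.

**Step 2: $x_v\le1/3$ for every $v$.** Suppose $x_v>1/3$. If $N[v]$ were a clique, a neighbour $u$ of $v$ would satisfy $N[v]\subseteq N[u]$. Both sets have weight 1 and $x>0$, so they would be equal and $M$ would be singular. Hence $v$ has two nonadjacent neighbours $z,z'$.

The graph $G-N[\{z,z'\}]$ has independence number at most $r-2$ and weight at least $r-d-2+x_v>(r-2)-1/3$. By Lemma 5, it splits into cliques $Q_1,\dots,Q_{r-2}$. Put $d_i=1-x(Q_i)\ge0$, and order the cliques so that $d_1\le\dots\le d_{r-2}$. Then $\sum_i d_i<1/3$.

Starting from $G_0=G$, we apply Lemma 10 repeatedly to obtain $G_1,\dots,G_{r-2}$. We check inductively that $G_{i-1}$ is nonempty and $\kappa(G_{i-1})\le d_i$, for $1\le i\le r-2$. The weight deleted before step $i$ is less than $i-1+1/3$, whereas $Q_1\cup\dots\cup Q_i$ has weight greater than $i-1/3$. So some $u\in Q_l$ with $l\le i$ survives in $G_{i-1}$. Using the surviving part of $Q_l$ as the clique, we get

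$$\kappa(G_{i-1})\le x(N[u]\setminus Q_l)=d_l\le d_i.$$

Put $F=G_{r-2}$ and $\ell=\sum_{i=1}^{r-2}\kappa(G_{i-1})<1/3$. (If $r=2$, then $F=G$ and $\ell=0$.) We have

$$\eta(F)\le1,\qquad x(F)\ge2-d-\ell>1,\qquad\Psi(F)\le d-\ell.$$

So $\Delta(F)$ is disconnected. That is, the vertices of $F$ split into two nonempty parts with every possible link between them. Neither part is a clique, since otherwise some closed neighbourhood would have weight at least $x(F)>1$. A nonadjacent pair in one part dominates the other part twice, so $\Psi(F)\ge x(F)/2$. Hence $2(d-\ell)\ge2-d-\ell$, which gives $d\ge2/3$, a contradiction.

**Step 3: a large induced matching.** Consider induced subgraphs with exactly $r$ components, each a single vertex or a single link. A maximum independent set is one such subgraph. Choose one, $C$, with the most links. We claim that it has at least $r-1$ links.

Let $I$ consist of the isolated vertices of $C$ and one end of each link. Let $I'$ consist of the isolated vertices and the other ends. Both are maximum independent sets, so

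$$\mu(z):=|N[z]\cap I|+|N[z]\cap I'|-2\ge0,\qquad \sum_z x_z\mu(z)=2r-2x(V)=2d.$$

Suppose $a\ne b$ are isolated in $C$. Each neighbour of $a$ or $b$ has a second neighbour in $C$, since otherwise it could be added to $C$. Thus $\mu(z)\ge1$ if $z$ is adjacent to one of $a,b$, and $\mu(z)\ge2$ if it is adjacent to both. By Step 2,

$$2d\ge x(N(a))+x(N(b))=2-x_a-x_b\ge4/3,$$

a contradiction.

**Step 4: a nonpositive subspace.** Let $a_ia_i'$, for $1\le i\le r-1$, be distinct links of $C$. Define

$$u_i=\mathbf 1_{\{a_i\}}-\mathbf 1_{\{a_i'\}}\quad(i<r),\qquad u_r=\mathbf 1_I-x.$$

Since the links are components of an induced subgraph, $u_i^\top Mu_j=0$ for all $i,j<r$. The vector $Mu_r=M\mathbf 1_I-\mathbf e$ vanishes on $C$, so $u_i^\top Mu_r=0$ for $i<r$. Also,

$$u_r^\top Mu_r=r-2r+x(V)=-d\le0.$$

We have $C\ne G$, since otherwise $Mu_1=0$. Outside $C$, the vector $u_r$ is nonzero and the others vanish. So $u_1,\dots,u_r$ are linearly independent. Their span satisfies the hypothesis of Lemma 9, which contradicts (7). ∎

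## 5 Spread and partitions into cliques

Well-covered graphs that split into $\alpha(G)$ cliques are known as *localizable* graphs [15]. To construct the partition, we transport labels along the exchange graph, as in Joswig's theory of projectivities [16]. The difficulty is to make the labels consistent, and the contractibility of $X$ resolves it.

### Proof of Theorem 1(b)

Put $r=\alpha(G)$ and fix $t$ with $r-1/3<t<m(G)$.

An edge $II'$ of the exchange graph determines the bijection $I\to I'$ that fixes $I\cap I'$. Call a closed walk *trivial* if the composite of its bijections is the identity. Attach a 2-cell to the exchange graph along every trivial closed walk, and call the resulting complex $K$. Let $K(S)$ be the subcomplex of cells all of whose vertices are subsets of $S$.

Suppose $S$ is rich. Then $\alpha(G_S)=r$ and $\delta(G_S)<1/3$, so $G_S$ is Cohen–Macaulay by part (a), and $K(S)$ is nonempty and connected. By Lemma 5, $S$ splits into $r$ cliques. Each independent $r$-subset of $S$ meets each clique once, and an exchange replaces an agent by one in the same clique. So every closed walk in $K(S)$ is trivial, and $K(S)$ is simply connected.

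Write $X(S)^{(2)}$ for the 2-skeleton of $X(S)$. By induction on $|S|$ we define a continuous map

$$h:X^{(2)}\to K\quad\text{with}\quad h\big(X(S)^{(2)}\big)\subseteq K(S)\text{ for all }S\subseteq V.$$

For poor $S$, extend from the 2-skeleton of $\partial X(S)$ by composing with $\rho_S$. For rich $S$, extend cell by cell, using that $K(S)$ is simply connected.

A *labelled set* is a maximum independent set together with a bijection onto $\{1,\dots,r\}$. Transporting labels along exchanges gives a covering of the exchange graph whose vertices are the labelled sets. Trivial walks lift to closed walks, so this extends to a covering $\tilde K\to K$. By Lemma 7(a), $X^{(2)}$ is simply connected. Hence $h$ has a lift $\tilde h:X^{(2)}\to\tilde K$.

Fix an agent $v$. Every independent $r$-subset of $V\setminus N(v)$ contains $v$, since otherwise $v$ could be added to it. Exchanges between such sets fix $v$. So the label of $v$ is constant on each component of the part of $\tilde K$ lying over $K(V\setminus N(v))$.

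By Lemma 7(a), $X(V\setminus N(v))^{(2)}$ is nonempty and connected, so $\tilde h$ maps it into one such component. Let $\lambda(v)$ be the label of $v$ on that component.

Now let $u\ne v$ be nonadjacent. By Lemma 7(a), there is a point $z\in X(V\setminus N(\{u,v\}))^{(2)}$. Any vertex of the cell whose interior contains $\tilde h(z)$ is a labelled set in which $u$ has label $\lambda(u)$ and $v$ has label $\lambda(v)$. Hence $\lambda(u)\ne\lambda(v)$. The fibres of $\lambda$ are therefore cliques, and all $r$ are nonempty because $\alpha(G)=r$.

For uniqueness, number the cliques of any such partition by the members of one fixed maximum independent set. Exchanges preserve cliques, the exchange graph is connected by part (a), and every agent lies in a maximum independent set. This determines the clique of every agent.

In an equilibrium, each clique exerts at most 1 by Lemma 6(a), and together they exert at least $r-\delta(G)$. So each exerts at least $1-\delta(G)$. ∎

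**Sharpness in Theorem 1.** On a cycle, $\mathbf e/3$ is both an equilibrium and a packing. Lemma 6(b) gives $\delta(C_4)=2/3$ and $\delta(C_5)=1/3$. The exchange graph of $C_4$ is disconnected, and $C_5$ is not a union of two cliques. Adding isolated agents preserves the spread and both failures, and gives every independence number at least 2.

### Proof of Theorem 2

Theorem 1(b) gives (a)⇒(d). The implications (d)⇒(a) and (c)⇒(b) are immediate. The cost is continuous and takes finitely many values on $\mathrm{NE}(G)$ by Lemma 6(d), which gives (b)⇒(a).

It remains to prove (a)⇒(c). Every maximizer of $\Phi$ on the orthant satisfies (1), and under (a) every equilibrium has potential $\alpha(G)$. Hence $\mathrm{NE}(G)$ is exactly the set of maximizers. It is thus the intersection of the nested compact sets $X$ as $t$ increases to $\alpha(G)$.

Being a finite union of polytopes, $\mathrm{NE}(G)$ is a retract of an open neighbourhood in $\mathbb R^V$. This neighbourhood contains $X$ when $t$ is close enough to $\alpha(G)$. So $\mathrm{NE}(G)$ is a retract of a contractible space. ∎

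## 6 Recognizing equal-cost networks

The matching condition in Theorem 3(a) is that of Staples and Favaron for very well-covered graphs (see [12, 15]). Hujdurović, Milanič and Ries [15] describe the localizable graphs in both of our classes, and we include the short arguments needed. The reduction in part (d) adapts the one for well-covered graphs in [10, 22] so that it controls fractional efforts.

### Proof of Theorem 3

(a) Suppose only that $\delta(G)<1/3$. Since $G$ is well-covered, every maximal independent set meets every clique of the partition in Theorem 1(b).

No clique is a single agent $u$, since a maximal independent set through a neighbour of $u$ would miss it. The cliques therefore form a perfect matching. If a neighbour of $u$ and a neighbour of its partner $u'$ were nonadjacent, they would lie in a maximal independent set missing $\{u,u'\}$. This proves the matching condition.

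If two agents had the same neighbours, each maximal independent set would contain both or neither, and both cases would occur. The exchange graph would then be disconnected, contrary to Theorem 1(a).

Conversely, assume the two conditions and let $x$ be an equilibrium. By Lemma 6(a), it suffices to rule out an agent $u$ with $x_u+x_{u'}<1$. Choose such a $u$ of least degree. By (1), there are $z\in N(u)\setminus\{u'\}$ and $v\in N(u')\setminus\{u\}$ with $x_z,x_v>0$.

The matching condition at $z,z'$ gives $N(z')\subseteq N(u)$. The inclusion is strict because $z'\ne u$. By the choice of $u$ we have $x_z+x_{z'}=1$. Since $x(N[z])=1$, no neighbour of $z$ other than $z'$ exerts effort.

The matching condition at $u,u'$ makes $v$ adjacent to $z$, so $v=z'$. The same condition then gives $N(u)\subseteq N(z')$, a contradiction.

(b) Again suppose only that $\delta(G)<1/3$, and let $Q$ be a clique of the partition. Assume that every member of $Q$ has a neighbour outside $Q$. Choose a minimal set $D\subseteq V\setminus Q$ dominating $Q$.

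Each member of $D$ has a neighbour in $Q$ that is adjacent to no other member of $D$. Two adjacent members of $D$ would therefore give an induced 4-cycle. So $D$ is independent and extends to a maximal independent set missing $Q$, which is impossible. Hence $Q=N[v]$ for some $v$.

Conversely, a clique of the form $N[v]$ exerts total effort exactly 1 in every equilibrium, by (1) and Lemma 6(a).

(c) In both classes we have shown that $\delta(G)<1/3$ implies $\delta(G)=0$. To test the condition in (a), it suffices to examine any one perfect matching, because the partition in Theorem 1(b) is unique.

For (b), a clique $N[v]$ is the only maximal clique containing $v$, so it must belong to any partition of the stated kind. One therefore checks whether the distinct cliques of this form partition $V$.

(d) By Lemma 6(d), two nonempty polytopes $P_S$ with different costs certify that $G$ is not equal-cost. Linear programming verifies this, so the problem is in coNP.

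Given a CNF formula, build a network $G$ as follows.

1. Take an agent for each literal, and link complementary literals.
2. Attach a new agent of degree one to each literal.
3. Take a 4-cycle $a,b,b',a'$.
4. Take an agent for each clause, and link it to its literals.
5. Make the clause agents together with $a,b$ a clique $Q$.

The pendant links from step 2, the clique $Q$ and the link $a'b'$ partition $V$. Every maximal independent set meets each pendant link. If it missed $Q$ it would contain both $a'$ and $b'$, and if it missed $\{a',b'\}$ it would contain both $a$ and $b$. So $G$ is well-covered.

Suppose the formula is satisfiable. Let $\sigma$ consist of the true literals and the pendant agents of the false literals. Then $G-N[\sigma]$ is the 4-cycle, and Lemma 6(c) gives $\delta(G)\ge2/3$.

Suppose the formula is unsatisfiable, and let $x$ be an equilibrium. Each pendant link exerts total effort 1. By (1), complementary literals cannot then both exert effort. Hence some clause has no literal exerting effort, and (1) at that clause gives $x(Q)=1$.

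If $x_a,x_b>0$, then $x_{a'}=x_{b'}=0$ and $x(N[a'])=x_a<1$, which is impossible. So $x_a=0$ or $x_b=0$, and (1) at $a'$ or $b'$ gives $x_{a'}+x_{b'}=1$. Every clique of the partition thus exerts effort 1, and $G$ is equal-cost. ∎

**Example 1 (Equal costs with small packings).** Take agents $a_1,\dots,a_r,b_1,\dots,b_r$, and link $a_i$ to $b_j$ when $i\le j$. This is one of the Cohen–Macaulay bipartite graphs of Herzog and Hibi [14]. By Theorem 3(a), every equilibrium costs $r$. Yet $\{a_1,b_r\}$ is dominating, so no packing has weight above 2. Thus Theorem 1 applies to networks far from the range of Lemma 5.

**Example 2 (Arbitrarily small positive spread).** Join two cliques of size $k\ge2$ by a perfect matching. The vector $\mathbf e/(k+1)$ is both an equilibrium and a packing, and the independence number is 2. So the spread is $2/(k+1)$. The gap in Theorem 3(c) therefore fails for general networks. By Theorem 2, each of these networks has a disconnected equilibrium set.

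## 7 Conclusion

The range of equilibrium costs constrains the network strongly. A spread below 2/3 forces the Cohen–Macaulay property, and a spread below 1/3 forces a partition into $\alpha(G)$ cliques. At spread zero, these cliques play the role that pendant links play in a well-covered forest.

We do not know the best constant in Theorem 1(c). The 4-cycle shows that 2 cannot be replaced by any number below 3/2. Theorem 1(a) is consistent with 3/2 being the correct value.

## Appendix

**Proof of Lemma 5.** The cases $r\le1$ are immediate. For $r\ge2$, mix the packing with a small multiple of $\mathbf e/n$ and round down. This gives a positive rational packing $y$ with $y(V)>r-1/3$.

Choose a positive integer $L$ with $Ly$ integral. Replace each vertex $v$ by a clique of $Ly_v$ vertices, and each link by all links between the corresponding cliques. The new graph has $n'=Ly(V)$ vertices, independence number at most $r$, and closed neighbourhoods of size at most $L$. Its complement is $K_{r+1}$-free, with minimum degree at least

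$$n'-L=n'\Big(1-\frac1{y(V)}\Big)>\frac{3r-4}{3r-1}\,n'.$$

Apply Theorem 4 and keep one copy of each vertex. This partitions $V$ into at most $r$ cliques. There are exactly $r$, since each has weight at most 1. ∎

**Proof of Lemma 6.** (a) If some $i\in Q$ has $x_i>0$, then $x(Q)\le x(N[i])=1$. Otherwise $x(Q)=0$.

(b) For a packing $y$ and an equilibrium $x$, we have $y(V)\le y^\top Mx\le x(V)$.

(c) The members of $\sigma$ are isolated in $G-N(\sigma)$. So the equilibria of that graph are the vectors $\mathbf 1_\sigma+x'$ with $x'\in\mathrm{NE}(G-N[\sigma])$. Extended by zero, they satisfy (1) in $G$. This gives the statement about $m$. The statement about $\alpha$ holds because $\sigma$ can be added to any independent set of $G-N[\sigma]$.

(d) The union is a restatement of (1). For $x,y\in P_S$ we have $x(V)=x^\top My=y(V)$. ∎
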